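\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{main}{Main Theorem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbf{R}}

\title{Dual potentials for capacity constrained transport without compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Capacity constrained optimal transport asks for the cheapest coupling of two probability densities whose joint density stays below a prescribed bound. Korman, McCann and Seis showed that the dual problem has integrable solutions when this bound leaves some slack.

This note gives a short proof of their theorem which uses nothing beyond Fubini's theorem and dominated convergence. We set the large values of a minimizing sequence $(u_j,v_j)$ to zero and, provided its errors are summable, obtain the minimizer as $(\limsup u_j,\liminf v_j)$. The argument needs no continuity of the data, and it shows that costs in $L^p$ have potentials in $L^p$ for $1\le p\le\infty$.
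\end{abstract}

\section{Introduction}

In optimal transport with capacity constraints \cite{KM}, a supply $f(x)$ must be matched to a demand $g(y)$, while the route from $x$ to $y$ can carry at most $\bar h(x,y)$. The Lagrange multipliers for supply and demand are called dual potentials. Their existence is the main theorem of Korman, McCann and Seis \cite{KMS}. Our aim is to prove that theorem from first principles.

Let $X\subset\R^m$ and $Y\subset\R^n$ be measurable sets of unit volume, carrying bounded probability densities $f$ and $g$. Given $0\le\bar h\in L^\infty(X\times Y)$, write $\Gamma^{\bar h}(f,g)$ for the set of densities $0\le h\le\bar h$ with marginals $f$ and $g$. The primal problem is to maximize $\iint sh\,dxdy$ over this set, where the surplus $s\in L^1(X\times Y)$ is the negative of the cost. The dual problem is
\begin{equation}\label{dual}
I_*:=\inf_{(u,v)\in L^1(X)\oplus L^1(Y)} I(u,v),
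\end{equation}
where $[t]_+=\max\{t,0\}$ and
\[
I(u,v):=\iint[s(x,y)+u(x)+v(y)]_+\,\bar h(x,y)\,dxdy-\int uf\,dx-\int vg\,dy.
\]
By Levin's duality theorem the two problems have the same value (see \cite[Theorem 4.6.14]{RR} or \cite{KMS2}), but we shall not use this. Throughout, a \emph{pair} means an element of $L^1(X)\oplus L^1(Y)$, and inequalities between functions hold almost everywhere.

\begin{main}[Theorem \ref{T:existence}]
Let $f$, $g$ and $\bar h$ be measurable, bounded, and bounded away from zero, and let $s\in L^1(X\times Y)$. If $\Gamma^{\bar h/\eta}(f,g)\ne\emptyset$ for some $\eta>1$, then the infimum \eqref{dual} is attained.
\end{main}

Continuous, strictly positive functions on compact sets are bounded and bounded away from zero, so this statement contains \cite[Theorem 4.2]{KMS}. The proof also gives an estimate.

\begin{corollary}[Integrability of the potentials]\label{C:Lp}
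Under the same hypotheses there is a constant $C$, independent of $s$, such that every minimizer with $\int u\,dx=0$ satisfies
\[
\|u\|_{L^p},\ \|v\|_{L^p}\le C\|s\|_{L^p}\qquad(1\le p\le\infty).
\]
\end{corollary}

The obstacle to existence is that a bounded sequence in $L^1$ may have no weakly convergent subsequence. In \cite{KMS}, an $L^1$ bound is assembled from separate estimates on means and oscillations. The functional is then extended to signed measures and shown to be weak-$*$ lower semicontinuous; Alaoglu's theorem supplies a limit, whose singular part must finally be removed. Pennanen and Perkki\"o \cite[Theorem 22]{PP} obtain a multi-marginal version within a general theory of convex integral functionals. Their existence theorem \cite[Theorem 15]{PP} relies on recession functions and on the subsequence theorem of Koml\'os \cite{Komlos}, which is also used for divergence regularized transport in \cite[Lemma 2.3]{BEZ}. The proof below needs no weak topology, no singular measures and no selection theorem. It never passes to a subsequence.

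Our strategy has two steps. First, one inequality between real numbers shows that $I$ does not increase when the large values of a suitably normalized pair are replaced by zero. A minimizing sequence can therefore be taken dominated. Second, the error $I-I_*$ is subadditive when we take the maximum of the $u$'s and the minimum of the $v$'s. Dominated convergence then shows that $(\limsup u_j,\liminf v_j)$ has error zero.

The ingredients have precedents. Bounding multipliers by means of a strictly feasible point is Slater's classical argument; it is combined with Fubini's theorem in \cite[Lemma 13]{PP}. Improving one potential at a time is the idea behind the $c$-transform and its regularized variants \cite{DG}. Closer still is the case $f=g=1$, $\bar h=2$, where $I(u,v)=\|s+u+v\|_{L^1}+\iint s\,dxdy$ and \eqref{dual} is a problem of best approximation. There, Holland, Light and Sulley \cite{HLS} (see also \cite{LC}) obtain existence from best approximations on sections and weak compactness. Our first step is a variant of this idea in which the only competitor on each section is zero. The inequality behind the second step is submodularity \cite{Topkis}, which is used for comparison principles in optimal transport in \cite{LS}. The passage to the limit imitates the familiar proof of the Hahn decomposition by a $\limsup$ of nearly optimal sets. The contribution of this note is to combine these ideas into an elementary proof of the theorem of \cite{KMS}.

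Section \ref{S:domination} carries out the first step and Section \ref{S:existence} the second. Section \ref{S:perspectives} comments on regularity.

\section{Domination in $L^1$}\label{S:domination}

From now on we assume the hypotheses of the Main Theorem. Take $h_0\in\Gamma^{\bar h/\eta}(f,g)$. For $0<\tau<1$, the density $h:=(1-\tau)h_0+\tau fg$ has marginals $f$ and $g$, and satisfies $h\ge\tau fg$ and $\bar h-h\ge(1-1/\eta)\bar h-\tau fg$. Fixing $\tau$ small enough, we obtain a constant $\delta>0$ such that
\begin{equation}\label{slack}
\delta\le h\le\bar h-\delta .
\end{equation}
Set $K:=\|\bar h\|_{L^\infty}/\delta$.

\begin{lemma}[Comparing two pairs]\label{L:compare}
Given pairs $(u,v)$ and $(u',v')$, put $z:=s+u'+v'$ and $t:=(u+v)-(u'+v')$. If $t$ vanishes outside a measurable set $D\subset X\times Y$, then
\[
I(u,v)-I(u',v')\ge\delta\iint_D\big(|t|-K|z|\big)\,dxdy .
\]
\end{lemma}

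\begin{proof}
Since $h$ has marginals $f$ and $g$,
\[
I(u,v)-I(u',v')=\iint_D\Big(\big([z+t]_+-[z]_+\big)\bar h-th\Big)\,dxdy .
\]
Now $[z+t]_+-[z]_+\ge[t]_+-|z|$, while $[t]_+\bar h-th\ge\delta|t|$ by \eqref{slack}, and $\bar h\le\delta K$.
\end{proof}

Taking $(u',v')=(0,0)$ and $D=X\times Y$ gives
\begin{equation}\label{coercive}
I(u,v)-I(0,0)\ge\delta\big(\|u+v\|_{L^1}-K\|s\|_{L^1}\big).
\end{equation}
In particular, $I_*$ is finite. Define the integrable functions
\begin{align*}
a(x)&:=K\int|s(x,y)|\,dy+2K^2\|s\|_{L^1},\\
b(y)&:=K\int|s(x,y)|\,dx+2K^2\|s\|_{L^1}.
\end{align*}

\begin{proposition}[Domination]\label{P:domination}
For every pair $(u,v)$ there is a pair $(u',v')$ with $|u'|\le a$, $|v'|\le b$ and $I(u',v')\le I(u,v)$.
\end{proposition}

\begin{proof}
If $I(u,v)>I(0,0)$, take $(u',v')=(0,0)$. Otherwise \eqref{coercive} gives $\|u+v\|_{L^1}\le K\|s\|_{L^1}$. Moving a constant from $u$ to $v$ changes neither $u+v$ nor $I(u,v)$, so we may assume $\int u\,dx=0$. Then $v=\int(u+v)\,dx$, so $\|v\|_{L^1}\le\|u+v\|_{L^1}$. By the triangle inequality,
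\begin{equation}\label{norms}
\|u\|_{L^1},\ \|v\|_{L^1}\le2K\|s\|_{L^1}.
\end{equation}

Let $E:=\{|u|>a\}$ and $u':=u1_{X\setminus E}$. Lemma \ref{L:compare} with $D=E\times Y$, followed by \eqref{norms}, yields
\begin{equation}\label{cut}
\begin{split}
I(u,v)-I(u',v)&\ge\delta\int_E\Big(|u|-K\int|s+v|\,dy\Big)dx\\
&\ge\delta\int_E\big(|u|-a\big)\,dx\ \ge\ 0 .
\end{split}
\end{equation}
The pair $(u',v)$ still satisfies \eqref{norms}. The same computation with the variables exchanged therefore gives $I(u',v')\le I(u',v)$ for $v':=v1_{\{|v|\le b\}}$.
\end{proof}

\section{Construction of optimizers}\label{S:existence}

We write $\vee$ and $\wedge$ for the pointwise maximum and minimum, and $e:=I-I_*\ge0$ for the error of a pair.

\begin{lemma}[Subadditivity of the error]\label{L:subadditive}
Any two pairs satisfy
\[
e(u\vee u',v\wedge v')\le e(u,v)+e(u',v').
\]
\end{lemma}

\begin{proof}
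Since $e\ge0$, it suffices to show
\[
I(u\vee u',v\wedge v')+I(u\wedge u',v\vee v')\le I(u,v)+I(u',v').
\]
The linear terms on the two sides agree. We compare the remaining integrands at a point $(x,y)$, where by symmetry we may suppose $u\ge u'$. If $v\le v'$, they are equal. If $v>v'$, the numbers $u+v'$ and $u'+v$ lie between $u'+v'$ and $u+v$ and have the same sum as these. Convexity of $[\,\cdot\,]_+$ then gives
\[
[s+u+v']_++[s+u'+v]_+\le[s+u+v]_++[s+u'+v']_+ .\qedhere
\]
\end{proof}

\begin{theorem}[Existence of dual potentials]\label{T:existence}
Let $f$, $g$ and $\bar h$ be measurable, bounded, and bounded away from zero, and let $s\in L^1(X\times Y)$. If $\Gamma^{\bar h/\eta}(f,g)\ne\emptyset$ for some $\eta>1$, then $I(u,v)=I_*$ for some $(u,v)\in L^1(X)\oplus L^1(Y)$.
\end{theorem}

\begin{proof}
By Proposition \ref{P:domination} there are pairs $(u_j,v_j)$ with $|u_j|\le a$, $|v_j|\le b$ and $e(u_j,v_j)\le2^{-j}$. For $k\le l$, repeated use of Lemma \ref{L:subadditive} gives
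\[
e\Big(\max_{k\le j\le l}u_j,\ \min_{k\le j\le l}v_j\Big)\le\sum_{j=k}^l2^{-j}\le2^{1-k}.
\]
Let $l\to\infty$ and then $k\to\infty$. Both limits exist pointwise, by monotonicity, and they lead to
\[
u:=\limsup_{j\to\infty}u_j,\qquad v:=\liminf_{j\to\infty}v_j .
\]
All the functions of $x$ involved are dominated by $a$, and all those of $y$ by $b$. Hence $u$ and $v$ are integrable. Since $f$, $g$ and $\bar h$ are bounded, dominated convergence applies to each term of $I$ in both limits, and yields $e(u,v)=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:Lp}]
A minimizer has $I(u,v)\le I(0,0)$, so it satisfies \eqref{norms} when $\int u\,dx=0$. The left side of \eqref{cut} is then at most zero, which forces $E$ to be negligible. Thus $|u|\le a$, and likewise $|v|\le b$. By Jensen's inequality, $\|a\|_{L^p}$ and $\|b\|_{L^p}$ are at most $(K+2K^2)\|s\|_{L^p}$.
\end{proof}

\begin{remark}
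A reader who prefers weak compactness can pass from Proposition \ref{P:domination} to the theorem in one sentence: the set $\{|u|\le a,\ |v|\le b\}$ is weakly compact in $L^1(X)\oplus L^1(Y)$, and $I$ is weakly lower semicontinuous because it is convex and norm continuous. Lemma \ref{L:subadditive} makes both facts unnecessary.
\end{remark}

\section{Perspectives}\label{S:perspectives}

The Euclidean structure of $X$ and $Y$ played no role, so the proofs apply unchanged on any two probability spaces. Corollary \ref{C:Lp} shows that a bounded surplus has bounded potentials, which is a first step toward the regularity questions raised in \cite[Section 6]{KMS}. Continuity or smoothness of the potentials would call for the geometry of the data, and is not addressed here.

\end{document}
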